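# A Sharp Rank Threshold for the Primal-Dual Optimality of the Multilinear Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multilinear Singular Value Decomposition (MLSVD) of a kernel tensor is a Karush-Kuhn-Tucker (KKT) point of a primal problem, due to Wesel and Batselier, that has no orthogonality constraints. The same problem has other primal-dual solutions, and for tensors their objective values differ. In this paper we ask when the MLSVD is the best of them. For a Gaussian core we find a sharp threshold in the multilinear ranks, for every tensor order and without any restriction on the ratios between the ranks. For rank $(R,n,n)$ with $n\le R\le n^2$ it lies at $R=n^2-(2E_0+o(1))\,n^{3/2}$, where $E_0\approx1.794$ is the ground state energy of the spherical 4-spin glass. For smaller $R$, with high probability, the MLSVD is exactly optimal and is the only optimum up to signs. For larger $R$ a different solution wins, and we determine its objective value to leading order. We also show that for entrywise positive kernels every optimal solution has rank one.

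**Keywords:** Multilinear Singular Value Decomposition · Primal-Dual · Random Tensors · Spectral Norm · Kernel Machines

## 1 Introduction

Since the work of Boser et al. (1992) on the *Support Vector Machine*, many kernel methods have been derived from a constrained problem over weights. The KKT conditions of that problem give equations for the Lagrange multipliers in which the data enter only through a kernel. Suykens et al. (2003) treated *Principal Component Analysis* in this way, and Suykens (2016) the *Singular Value Decomposition* (SVD). In both cases the primal objective vanishes at every KKT point, so there is nothing to compare.

The *Multilinear Singular Value Decomposition* (MLSVD) of De Lathauwer et al. (2000) writes a tensor as a core multiplied by a semi-orthogonal matrix in each mode. Wesel and Batselier (2024) constructed a primal maximization problem in which the core is a regularization parameter and the factor matrices are multipliers. The MLSVD is a KKT point of this problem with objective value zero. For tensors, however, other solutions can have positive value. Is the MLSVD ever the best solution, and if so, for which tensors?

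In this paper we first show that the question is equivalent to a Cauchy–Schwarz inequality with three factors. We then decide it for a large Gaussian core of size $R_1\times R_2\times R_3$, where $R_1\ge R_2\ge R_3$. Every multilinear rank satisfies $R_1\le R_2R_3$. We prove that the MLSVD is optimal, with high probability, until $R_1$ enters a thin layer below this bound, which begins at

$$R_1=R_2R_3-(\gamma+o(1))\,R_2\sqrt{R_3}.$$

The number $\gamma$ tends to $2$ when $R_2/R_3\to\infty$ and to about $3.588$ when $R_2=R_3$. Outside the layer, and in particular for cubical cores, the best solution has exactly orthogonal factors although orthogonality was never imposed.

Section 2 recalls the primal problem and some Gaussian estimates. Section 3 contains the main result, Theorem 3.8, and its special cases. Section 4 compares it with earlier work, and Section 5 lists open questions.

## 2 Background

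Tensors are written in calligraphic letters, and $X_{(d)}$ is the mode-$d$ unfolding of $\mathcal X$. The tensor $(A_1,A_2,A_3)\cdot\mathcal X$ has mode-1 unfolding $A_1X_{(1)}(A_3\otimes A_2)^T$. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The spectral norm $\|\mathcal X\|_\sigma$ is the maximum of the trilinear form $\mathcal X(x_1,x_2,x_3)$ over unit vectors. The letter $c$ denotes absolute constants that may change from line to line. The main text treats order $D=3$, and Appendix A treats all $D\ge3$.

**Definition 2.1** (MLSVD; De Lathauwer et al., 2000). An MLSVD of a nonzero tensor $\mathcal K\in\mathbb R^{N_1\times N_2\times N_3}$ of multilinear rank $(R_1,R_2,R_3)$ is a factorization $\mathcal K=(\hat U_1,\hat U_2,\hat U_3)\cdot\mathcal S$ in which $\hat U_d^T\hat U_d=I_{R_d}$ and each $\Lambda_d:=S_{(d)}S_{(d)}^T$ is positive diagonal.

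**Definition 2.2** (Primal problem; Wesel and Batselier, 2024). Given feature matrices $\Phi_d$ and a compatibility tensor $\mathcal C$, let $\mathcal K=(\Phi_1,\Phi_2,\Phi_3)\cdot\mathcal C$ be the kernel tensor and $\mathcal S$ its MLSVD core. The primal problem is to maximize

$$J=\frac12\sum_{d=1}^3\operatorname{Tr}(E_d\Lambda_d^{-1}E_d^T)-2\langle\mathcal C,(W_1,W_2,W_3)\cdot\mathcal S\rangle+\frac12\|\mathcal K\|^2\tag{1}$$

subject to $E_1=\Phi_1C_{(1)}(W_3\otimes W_2)S_{(1)}^T$ and the analogous constraints in modes 2 and 3.

At $W_d=s\Phi_d^T\hat U_d$ the objective equals $(\frac32s^4-2s^3+\frac12)\|\mathcal K\|^2$. It is therefore unbounded, and the meaningful comparison is between KKT points. Let $U_d$ be the multiplier of the $d$th constraint. Stationarity in $E_d$ reads $E_d=U_d\Lambda_d$. Stationarity in the weights holds whenever $W_d=\Phi_d^TU_d$, and this is the relation that makes the problem kernelizable (Wesel and Batselier, 2024).

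**Definition 2.3** (Primal-dual solution). A *primal-dual solution* is a KKT point with $W_d=\Phi_d^TU_d$ and $(U_1,U_2,U_3)\ne0$. Equivalently, it is a nonzero solution of

$$U_1\Lambda_1=K_{(1)}(U_3\otimes U_2)S_{(1)}^T\tag{2}$$

and the analogous equations in modes 2 and 3. It is *optimal* if its objective value is the largest among all primal-dual solutions. We denote this value by $J^\star$.

The MLSVD solves (2) and has $J=0$. Wesel and Batselier pass from (2) to a system of Lanczos type by removing the factor $S_{(d)}^T$. That factor generally has no right inverse, so we work with (2) itself.

We use three groups of standard facts. A random array is *standard* if its entries are independent $N(0,1)$ variables.

**(G1)** An $\ell$-Lipschitz function of a standard array is $\ell$-subgaussian about its mean. The expected maximum of $n$ such functions exceeds their largest mean by at most $\ell\sqrt{2\log n}$. A standard tensor with dimensions $n_d$ has $\mathbb E\|\mathcal X\|_\sigma\le\sum_d\sqrt{n_d}$. The singular values of a standard $m\times n$ matrix $X$ with $m\le n$ all equal $\sqrt n+O_P(\sqrt m)$. See Vershynin (2018) for the concentration and comparison inequalities behind these facts. If $m\le n/2$ and $n\ge4$, then $\mathbb E\|X^\dagger\|_{\rm op}\le c/\sqrt n$ (Halko et al., 2011, Proposition 10.2; the case $m=1$ is elementary).

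**(G2)** For a seminorm $N$, fixed matrices $A,A'$, and standard matrices $X,\Gamma$ of the appropriate sizes,
$$\mathbb EN(AXA')\le\|A\|_{\rm op}\|A'\|_{\rm op}\,\mathbb EN(\Gamma).$$
Indeed, adding an independent centered Gaussian matrix to $AXA'$ gives the law of $\|A\|_{\rm op}\|A'\|_{\rm op}\Gamma$, and Jensen's inequality applies.

**(G3)** Let $X,X'$ be independent standard matrices and $F$ an integrable vector-valued map. Suppose that, almost surely, $F$ is smooth near the arc $X\sin\varphi+X'\cos\varphi$, $0\le\varphi\le\pi/2$. Integration along the arc gives the Maurey–Pisier inequality (Pisier, 1986),
$$\mathbb EN(F(X)-\mathbb EF(X))\le\tfrac\pi2\,\mathbb EN(DF(X)[X']).$$
Together with (G1) and (G2), it implies for a standard $m\times n$ matrix $X$ with $m\le n$ and a standard $n\times n$ matrix $\Gamma$ that

$$\mathbb EN(X^TX-mI)\le c\sqrt n\,\mathbb EN(\Gamma).\tag{3}$$

## 3 A Threshold for the Optimality of the MLSVD

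The main result rests on a variational description of $J^\star$ that holds for every kernel tensor. For nonzero matrices $U_d$ and nonzero square matrices $A_d$, define

$$h(U)=\frac{\langle\mathcal K,(U_1,U_2,U_3)\cdot\mathcal S\rangle}{\prod_d\|U_dS_{(d)}\|},\qquad \mu=\max_{A_1,A_2,A_3}\frac{\|\mathcal S\|\,\langle\mathcal S,(A_1,A_2,A_3)\cdot\mathcal S\rangle}{\prod_d\|A_dS_{(d)}\|}.\tag{4}$$

Taking $A_d=I$ shows that $\mu\ge1$.

**Theorem 3.1** (Optimal value). *The optimal primal-dual solutions are the maximizers of $h$, scaled so that $\|U_dS_{(d)}\|=\|\mathcal K\|/\mu$ for all $d$. Their value is*
$$J^\star=\tfrac12\|\mathcal K\|^2(1-\mu^{-2}).$$
*Hence the MLSVD is optimal if and only if, for all $A_1,A_2,A_3$,*

$$\|\mathcal S\|\,\langle\mathcal S,(A_1,A_2,A_3)\cdot\mathcal S\rangle\le\|A_1S_{(1)}\|\,\|A_2S_{(2)}\|\,\|A_3S_{(3)}\|.\tag{5}$$

*Proof.* Take the inner product of the $d$th equation in (2) with $U_d$. This shows that the three numbers $\|U_dS_{(d)}\|^2$ all equal $t:=\langle\mathcal K,(U_1,U_2,U_3)\cdot\mathcal S\rangle$. Thus $t>0$, $h=t^{-1/2}$, and
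$$J=\tfrac32t-2t+\tfrac12\|\mathcal K\|^2=\tfrac12(\|\mathcal K\|^2-h^{-2}).$$

Conversely, $h$ attains a positive maximum $h^\star$ by homogeneity and compactness. Scale a maximizer so that $\|U_dS_{(d)}\|^2=t:=(h^\star)^{-2}$. Its numerator is then $h^\star t^{3/2}=t$, and the equation $\nabla\log h=0$ is exactly (2).

Finally, projecting $U_d$ onto the range of $\hat U_d$ preserves the numerator of $h$. It strictly decreases the denominator unless $U_d=\hat U_dA_d$ already. Hence $h^\star=\mu/\|\mathcal K\|$. ∎

**Example 3.2** (Diagonal core). Let $\mathcal S$ be diagonal with nonzero entries $s_1,\dots,s_R$, where $R\ge2$. Setting the first column of every $\hat U_d$ to zero gives a solution of (2) with $J=s_1^2/2>0$. Thus the MLSVD is not optimal for these orthogonally decomposable tensors.

### 3.1 Gaussian Cores

**Definition 3.3** (Gaussian core). Let $R_3\le R_2\le R_1\le R_2R_3$. The tensor $\mathcal K$ has a *Gaussian core* if $\mathcal K=(O_1,O_2,O_3)\cdot\mathcal G$, where the $O_d$ are semi-orthogonal and $\mathcal G\in\mathbb R^{R_1\times R_2\times R_3}$ is standard.

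Almost surely $\mathcal K$ has multilinear rank $(R_1,R_2,R_3)$, and $\mathcal S$ differs from $\mathcal G$ by orthogonal changes of basis. These only conjugate the matrices $A_d$ in (4), so we may compute $\mu$ with $\mathcal G$ in place of $\mathcal S$.

All limits below are taken along an arbitrary sequence of ranks with $R_3\to\infty$. The symbols $o_P$ and $O_P$ denote bounds in probability, always uniform in the matrices $A_d$. Put

$$L=R_2R_3,\qquad \alpha=\frac{R_1}L,\qquad\delta=1-\alpha,\qquad\eta=\sqrt{\frac{R_2}L}=\frac1{\sqrt{R_3}}.$$

By passing to subsequences we may assume that $\alpha\le\frac12$ throughout or that $\alpha>\frac12$ throughout. Let $G=G_{(1)}$ and $\Psi=G/\|G\|$. Let $P$ be the orthogonal projection onto the row space of $G$, and let $Q=I-P$.

A *product vector* is a unit vector $y\otimes x\in\mathbb R^{R_3}\otimes\mathbb R^{R_2}$. A *Kronecker matrix* is a matrix $M=A_3\otimes A_2$ with $A_d\in\mathbb R^{R_d\times R_d}$. For an $L\times L$ matrix $T$, let $\|T\|_\otimes=\max|u^TTv|$, the maximum being over product vectors. If $M,M'$ are Kronecker matrices, then $MM'^T$ has an SVD consisting of product vectors, so

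$$|\operatorname{Tr}(TMM'^T)|\le\|T\|_\otimes\|M\|\|M'\|.\tag{6}$$

For a standard $m\times L$ matrix $X$, Bernstein's inequality on a net of $e^{cR_2}$ pairs of product vectors gives

$$\mathbb E\|X^TX-mI\|_\otimes\le c(\sqrt{mR_2}+R_2).\tag{7}$$

For an $n\times n$ matrix $Y$ write $\tau(Y)=\operatorname{Tr}Y/n$, $|Y|=\|Y\|/\sqrt n$ and $Y^\circ=Y-\tau(Y)I$. When $M=A_3\otimes A_2$ with $|A_2|=|A_3|=1$, we set $b_d=\tau(A_d)$ and $\theta=1-b_2^2b_3^2$. Then

$$M^\circ=b_3\,I\otimes A_2^\circ+b_2\,A_3^\circ\otimes I+A_3^\circ\otimes A_2^\circ,\qquad |M^\circ|^2=\theta,\qquad|A_d^\circ|^2=1-b_d^2\le\theta.\tag{8}$$

The three summands are mutually orthogonal Kronecker matrices. The number $\theta$ measures the distance from the MLSVD in modes 2 and 3.

Finally, let $\Gamma$ be a standard $L\times L$ matrix and define
$$\gamma=\gamma(R_2,R_3)=\sqrt{2/R_2}\;\mathbb E\max_{u\text{ product}}u^T\Gamma u.$$
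The increments of this process have variance $2-2\langle x,x'\rangle^2\langle y,y'\rangle^2\le2\|x-x'\|^2+2\|y-y'\|^2$. For fixed $y$, its maximum is the top eigenvalue of a Gaussian symmetric matrix and has mean $(1+o(1))\sqrt{2R_2}$. The latter fact and the Sudakov–Fernique inequality give

$$2-o(1)\le\gamma\le2+2\sqrt{R_3/R_2}\le4.\tag{9}$$

### 3.2 Uniform Estimates for Kronecker Matrices

Let $\mathfrak M$ be the set of Kronecker matrices with $\|M\|=1$. For a fixed matrix $T$, define the seminorm
$$N_T(Y)=\max_{M,M'\in\mathfrak M}|\langle Y,MTM'^T\rangle|.$$
A net argument alone gives $\mathbb EN_T(\Gamma)\le cR_2\|T\|_\otimes$. We need nearly the square root of this factor.

**Lemma 3.4.** *For every $L\times L$ matrix $T$,*
$$\mathbb EN_T(\Gamma)\le c\sqrt{R_2}\,\log^2(2R_3)\,\|T\|_\otimes=o(\sqrt L)\,\|T\|_\otimes.$$

*Proof.* Assume $\|T\|_\otimes=1$. For $R_3\times R_3$ matrices $C,C'$ let
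$$\Theta(C,C')=\max_{\|B\|=\|B'\|=1}|\langle\Gamma,(C\otimes B)T(C'\otimes B')^T\rangle|.$$
This is a seminorm in each argument. We first bound its mean for fixed $C,C'$, then its maximum over matrices of given rank and small operator norm, and then its full maximum.

Let $\|C\|=\|C'\|=1$. By orthogonal invariance we may take both matrices diagonal and nonnegative. Then $\Theta=\|Y\|_{\rm op}$ with $Y=\sum_kw_kT_k\otimes\Gamma_k$. Here $T_k$ and $\Gamma_k$ run over the $R_2\times R_2$ blocks of $T$ and $\Gamma$, and $w_k\ge0$, $\sum_kw_k^2=1$, $\|T_k\|_{\rm op}\le1$.

Expand $\mathbb E\operatorname{Tr}(YY^T)^n$. In each term, the trace of the word in the $T_k$ has modulus at most $R_2$. The expected trace of the word in the $\Gamma_k$ is nonnegative, because it is a sum of mixed moments of independent centered Gaussians. Since $\Gamma_0=\sum_kw_k\Gamma_k$ is standard,
$$\mathbb E\operatorname{Tr}(YY^T)^n\le R_2\,\mathbb E\operatorname{Tr}(\Gamma_0\Gamma_0^T)^n\le R_2^2\,\mathbb E\|\Gamma_0\|_{\rm op}^{2n}.$$
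Taking $n=R_2$ and using (G1) gives $\mathbb E\Theta(C,C')\le c\sqrt{R_2}$.

Next, as a function of $\Gamma$, $\Theta(C,C')$ has Lipschitz constant at most $\|C\|_{\rm op}\|C'\|$. To see this, take $B,B',C'$ diagonal and regard $T$ as a four-way array. Its fibers $t_{ijk}$ in the mode on which $C$ acts have length at most 1, so
$$\|(C\otimes B)T(C'\otimes B')^T\|^2=\sum_{i,j,k}(B_{ii}B'_{jj}C'_{kk})^2\|Ct_{ijk}\|^2\le\|C\|_{\rm op}^2\|C'\|^2.$$
The same bound holds with $C$ and $C'$ exchanged.

For $r,r'\le R_3$, let $\Theta_{r,r'}$ be the maximum of $\Theta(VZ^T/\sqrt r,\,V'Z'^T/\sqrt{r'})$ over $V,Z\in\mathbb R^{R_3\times r}$ and $V',Z'\in\mathbb R^{R_3\times r'}$ of operator norm at most 1. Put $\bar r=\max(r,r')$. Each function in this maximum has mean at most $c\sqrt{R_2}$ and Lipschitz constant at most $\bar r^{-1/2}$. Restricting the four matrices to $\frac12$-nets in operator norm loses a factor of at most $16$ and leaves at most $5^{4R_3\bar r}$ choices. By (G1),
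$$\mathbb E\Theta_{r,r'}\le c(\sqrt{R_2}+\sqrt{R_3})\le c\sqrt{R_2}.$$

Finally, split the SVD of any $C$ with $\|C\|=1$ into the index blocks $[2^j,2^{j+1})$. Block $j$ has rank at most $2^j$ and operator norm at most $2^{-j/2}$. Splitting $C'$ in the same way gives $N_T(\Gamma)\le\sum_{j,j'}\Theta_{2^j,2^{j'}}$, where $0\le j,j'\le\log_2R_3$. ∎

The next lemma shows that every $M^\circ$ moves roughly a fraction $\delta$ of the squared norm of $\Psi$ out of its row space. This loss is what favors the MLSVD.

**Lemma 3.5.** *Uniformly over $M=A_3\otimes A_2$ with $|A_d|=1$:*

*(a) if $\alpha\le\frac12$, then $\|\Psi M^\circ P\|^2\le(\alpha+o_P(1))\,\theta$;*

*(b) if $\alpha>\frac12$, then $\|\Psi M^\circ Q\|^2\ge(\delta-o_P(\delta+\eta))\,\theta$.*

*Proof.* Let $\Pi=P$ in (a) and $\Pi=Q$ in (b). Then $\Pi$ is a uniformly distributed projection of rank $m=pL$ with $p\le\frac12$, and we may assume $m\ge1$.

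For statements about $\Pi$ alone, write $\Pi=X^\dagger X$ with $X$ standard of size $m\times L$. By orthogonal invariance, $\Pi$ is independent of the singular values of $X$, and $\mathbb E[X^TX\mid\Pi]=L\Pi$. Jensen's inequality and (7) give

$$\mathbb E\|\Pi-pI\|_\otimes\le c(\eta\sqrt p+\eta^2)=o(p+\eta),\qquad\mathbb E\|\Pi\|_\otimes\le c(p+\eta^2).\tag{10}$$

Consider the bilinear form $q(M,M')=\langle\Pi,M\Pi M'^T\rangle$ as a function of $X$. Its derivative in the direction $X'$ is
$$\langle\dot\Pi,M\Pi M'^T\rangle+\langle\dot\Pi,M^T\Pi M'\rangle,\qquad\dot\Pi=X^\dagger X'(I-\Pi)+(X^\dagger X'(I-\Pi))^T.$$
Since $2m\le L$, the rows of $X$ and $X'$ together are almost surely linearly independent. The arc in (G3) therefore consists of matrices of full rank. By (G3), (G2), Lemma 3.4, (G1) and (10),

$$\mathbb E\max_{\mathfrak M\times\mathfrak M}|q-\mathbb Eq|\le c\,\mathbb E\|X^\dagger\|_{\rm op}\cdot o(\sqrt L)\,\mathbb E\|\Pi\|_\otimes=o(p+\eta^2).\tag{11}$$

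To find the mean, note that invariance gives $\mathbb E\,\Pi_{ij}\Pi_{kl}=aI_{ij}I_{kl}+a'(I_{ik}I_{jl}+I_{il}I_{jk})$, with $a=\mathbb E\,\Pi_{11}\Pi_{22}\ge0$ and $a'=\mathbb E\,\Pi_{12}^2\ge0$. The identities $(\operatorname{Tr}\Pi)^2=m^2$ and $\operatorname{Tr}\Pi^2=m$ imply $a\le p^2$ and $a'\le p/L$. As $M^\circ$ is traceless, $\mathbb Eq(M^\circ,M^\circ)\le(p^2+p/L)\|M^\circ\|^2$.

By (8), a bilinear form bounded by $z$ on $\mathfrak M\times\mathfrak M$ is bounded by $3z\|M^\circ\|^2$ at $(M^\circ,M^\circ)$. We use this observation three times. Applied to (11), it yields

$$\|\Pi M^\circ\Pi\|^2\le(p^2+o_P(p+\eta^2))\|M^\circ\|^2.\tag{12}$$

We now pass from $P$ to $G$. Write $G=(GG^T)^{1/2}V$, where $V$ has orthonormal rows and is independent of $GG^T$. Let $H$ be an independent standard $L\times L$ matrix. Given $V$, the matrix $VH^THV^T$ has the law of $GG^T$. Hence $(G^TG,P)$ has the same law as $(PH^THP,P)$. Conditionally on $P$, apply (3) to $H$, followed by (G2) and Lemma 3.4. This gives
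$$\mathbb EN_\Pi(G^TG-LP)\le c\sqrt L\cdot o(\sqrt L)\,\mathbb E\|\Pi\|_\otimes=L\,o(p+\eta^2),$$
and therefore

$$L^{-1}\|GM^\circ\Pi\|^2=\|PM^\circ\Pi\|^2+o_P(p+\eta^2)\|M^\circ\|^2.\tag{13}$$

We have $\|G\|^2=(1+o_P(1))\alpha L^2$ and $\|M^\circ\|^2=L\theta$. In case (a), $p=\alpha\ge\eta^2$, so (12) and (13) prove the claim. In case (b), $p=\delta$, and (6) and (10) give $\|M^\circ Q\|^2=(\delta+o_P(\delta+\eta))\|M^\circ\|^2$. By (12),
$$\|PM^\circ Q\|^2=\|M^\circ Q\|^2-\|QM^\circ Q\|^2\ge(\alpha\delta-o_P(\delta+\eta))\|M^\circ\|^2.$$
Substituting this into (13) proves (b). ∎

A competitor can offset this loss by exploiting the fluctuations of $\Psi^T\Psi$. To measure them, define
$$\Omega=L\Psi^T\Psi-I,\qquad\lambda=\max_{u\text{ product}}u^T\Omega u,\qquad\rho_d=G_{(d)}G_{(d)}^T/\|G\|^2,$$
$$\nu_1=\max_{M\text{ Kronecker},\,|M|=1}|\tau(\Omega M)|,\qquad\nu_2=\max_{d=2,3}\|R_d\rho_d-I\|_{\rm op},\qquad\nu=\max(\nu_1,\nu_2).$$
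Since $\operatorname{Tr}\Omega=0$, we have $\lambda\ge0$. In mode 2, and likewise in mode 3,

$$\tau(\Omega(I\otimes Y))=\operatorname{Tr}(\rho_2Y)-\tau(Y),\qquad|\operatorname{Tr}(\rho_2Y)-\tau(Y)|\le\nu\|Y\|_*/R_2.\tag{14}$$

**Lemma 3.6.** *We always have $\nu=o_P(1)$. If $\alpha>\frac12$, then*
$$\nu=O_P(\eta^2),\qquad\|\Omega\|_\otimes=O_P(\eta),\qquad\lambda=\gamma\eta+o_P(\delta+\eta).$$

*Proof.* The singular value estimate in (G1) gives $\nu_2=O_P(R_2/\sqrt{R_1L})=O_P(\eta^2/\sqrt\alpha)$, which is $O_P(\eta)$ because $\alpha\ge\eta^2$. Next, write
$$\Omega=s\,(G^TG/R_1-I)+(s-1)I,\qquad s=R_1L/\|G\|^2=1+O_P(1/R_1).$$
The maximum of $|\langle\Gamma,M\rangle|$ over $\mathfrak M$ is the operator norm of a standard $R_2^2\times R_3^2$ matrix, so its mean is at most $2R_2$. By (3), $\nu_1=O_P(R_2/R_1)=O_P(\eta^2/\alpha)$. This tends to zero when $\alpha\ge\eta$. When $\alpha<\eta$, use instead
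$$|\tau(\Omega M)|=|\tau(\Omega M^\circ)|=|\langle\Psi,\Psi M^\circ P\rangle|\le\|\Psi M^\circ P\|$$
and Lemma 3.5(a). This proves both assertions about $\nu$.

From now on let $\alpha>\frac12$. The bound on $\|\Omega\|_\otimes$ follows from (7). To estimate $\lambda$, let $g_i$ be the rows of $G$, and let $\Gamma_i$ be independent copies of $\Gamma$. The processes
$$\xi_i(u)=\langle g_i,u\rangle^2-1,\qquad\xi_i'(u)=\sqrt2\,u^T\Gamma_iu$$
are centered and have the same covariance $2\langle u,v\rangle^2$. We compare the expected maxima of $R_1^{-1/2}\sum_i\xi_i$ and $R_1^{-1/2}\sum_i\xi'_i$. The second equals $\gamma\sqrt{R_2}$.

Restrict $u$ to a product of $\eta$-nets of the two spheres, with at most $(3/\eta)^{2R_2}$ points. This changes $\max_u u^TTu$ by at most $4\eta\|T\|_\otimes$. By (7) and (G1), both expected maxima change by $O(\eta\sqrt{R_2})$. Then replace the maximum by
$$F(z)=\beta^{-1}\log\sum_ue^{\beta z(u)},\qquad\beta=\eta^{-1/3}\sqrt{R_2},$$
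at a further cost of at most $2\eta^{1/3}\log(3/\eta)\sqrt{R_2}$.

Now exchange $\xi_i$ for $\xi_i'$, one index at a time. Let $z$ be the normalized sum of the other terms, and let $\xi$ be either $\xi_i$ or $\xi_i'$. Then
$$F(z+\xi/\sqrt{R_1})-F(z)=\beta^{-1}\phi(\beta/\sqrt{R_1}),\qquad\phi(t)=\log\sum_uw_ue^{t\xi(u)},$$
where the probability weights $w_u$ are independent of $\xi$. Both choices of $\xi$ give the same values of $\mathbb E\phi'(0)$ and $\mathbb E\phi''(0)$. Since $\phi'''$ is a third central moment under the tilted weights, Jensen's inequality gives
$$|\phi'''(t)|\le8\sum_{u,v}w_uw_v|\xi(u)|^3e^{t\xi(u)}e^{-t\xi(v)}.$$
By Cauchy–Schwarz, the right side has mean at most $c$ for $0\le t\le\frac18$. As $\beta/\sqrt{R_1}\le2\eta^{2/3}\to0$, Taylor's theorem bounds the total error of all exchanges by $c\beta^2/\sqrt{R_1}\le c\eta^{1/3}\sqrt{R_2}$.

We conclude that $\mathbb E\max_uu^T(G^TG/R_1-I)u=(\gamma+o(1))\sqrt{R_2/R_1}$. This maximum equals $\|\mathcal G\|_\sigma^2/R_1-1$, so by (G1) it differs from its mean by $O_P(R_1^{-1/2})=o_P(\eta)$. Thus $\lambda=(\gamma+o_P(1))\eta/\sqrt\alpha$. The claim follows from $1\le\alpha^{-1/2}\le1+\delta$. ∎

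### 3.3 Expansion Around the MLSVD

We can eliminate $A_1$ from (4). Indeed, $\langle\Psi,A_1\Psi M^T\rangle=\langle\Psi M,A_1\Psi\rangle$, and $A_1\Psi$ ranges over all matrices whose rows lie in the row space of $\Psi$. The best choice is $A_1\Psi\propto\Psi MP$. Consequently

$$\mu^2=\max_{|A_2|=|A_3|=1}\frac fg,\qquad f=\|\Psi MP\|^2,\qquad g=\prod_{d=2,3}\operatorname{Tr}(\rho_dA_d^TA_d).\tag{15}$$

At the MLSVD we have $f=g=1$. To prove exact optimality, we need errors that are proportional to $\theta$. The following lemma is deterministic.

**Lemma 3.7.** *Suppose $\nu\le1$, and put $e=\tau(\Omega M^\circ M^{\circ T})$. For every $\kappa\ge1$,*

$$f-g\le\|\Psi M^\circ P\|^2-\theta+c\nu\theta=e-\|\Psi M^\circ Q\|^2+c\nu\theta,\tag{16}$$

$$e\le c(\nu+\|\Omega\|_\otimes\sqrt\theta)\,\theta,\tag{17}$$

$$e\le\lambda\theta+c(\lambda\kappa^{-1/2}+\nu\kappa).\tag{18}$$

*Proof.* Let $a_d=\operatorname{Tr}(\rho_dA_d^\circ)$. By (14), $|a_d|\le\nu\sqrt\theta$. Since $\Psi P=\Psi$,
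$$f=1-\theta+2b_2b_3\,\tau(\Omega M^\circ)+\|\Psi M^\circ P\|^2.$$
By (8), $\tau(\Omega M^\circ)=b_3a_2+b_2a_3+O(\nu\theta)$. As $1-b_d^2\le\theta$, it follows that
$$2b_2b_3\,\tau(\Omega M^\circ)=2b_2a_2+2b_3a_3+O(\nu\theta).$$
On the other hand, (14) gives $\operatorname{Tr}(\rho_dA_d^TA_d)=1+2b_da_d+O(\nu\theta)$. Hence $g=1+2b_2a_2+2b_3a_3+O(\nu\theta)$, and the linear terms cancel in $f-g$. The equality in (16) follows from $\|\Psi M^\circ\|^2=\theta+e$.

For (17), insert (8) into $e$. The terms involving only the first two summands are $O(\nu\theta)$, by (14) and the definition of $\nu_1$. Every other term contains $A_3^\circ\otimes A_2^\circ$, which satisfies $|A_3^\circ\otimes A_2^\circ|\le\theta$. By (6), such a term is at most $\|\Omega\|_\otimes\theta^{3/2}$.

For (18), put $X_d=A_dA_d^T/R_d$, a positive semidefinite matrix of trace 1. Then $e\le\operatorname{Tr}(\Omega(X_3\otimes X_2))+2\nu$. Split $X_d=X_d'+X_d''$ spectrally, with the eigenvalues above $\kappa/R_d$ in $X_d'$, and let $t_d=\operatorname{Tr}X_d''$.

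Since $\|X_d''\|^2\le\kappa/R_d$, the term $X_3''\otimes X_2''$ contributes at most $\nu\kappa$. The other three terms are nonnegative combinations of projections onto product vectors, with total trace $1-t_2t_3$. They contribute at most $\lambda(1-t_2t_3)$. Finally, $X_d'$ has rank at most $R_d/\kappa$, so
$$|b_d|\le\|A_d\|_*/R_d=\operatorname{Tr}X_d^{1/2}/\sqrt{R_d}\le\sqrt{t_d}+\kappa^{-1/2}.$$
Thus $b_d^2\le t_d+3\kappa^{-1/2}$, which gives $1-t_2t_3\le\theta+6\kappa^{-1/2}$. ∎

### 3.4 The Threshold

We measure the distance of $R_1$ from its largest possible value by
$$\Delta=\frac\delta\eta=\frac{R_2R_3-R_1}{R_2\sqrt{R_3}}.$$

**Theorem 3.8** (Sharp threshold). *Let $\mathcal K$ have a Gaussian core, and let $R_3\to\infty$. Then*

$$\frac{J^\star}{\|\mathcal K\|^2}=\frac\eta2\Big(\max(\gamma-\Delta,0)+o_P(1)\Big).\tag{19}$$

*Moreover:*

*(i) If $\liminf(\Delta-\gamma)>0$, then with probability tending to one $J^\star=0$, and the only optimal solutions are $U_d=\pm\hat U_d$ with an even number of minus signs.*

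*(ii) If $\limsup(\Delta-\gamma)<0$, then with probability tending to one the MLSVD is not optimal. Uniformly over the optimal solutions,*
$$\prod_{d\ge2}\frac{\langle U_d,\hat U_d\rangle}{\|U_d\|\|\hat U_d\|}=o_P(1).$$

*(iii) If $\liminf\Delta>0$, then with probability tending to one the MLSVD is a strict local maximizer of $h$, up to scaling of the factors.*

*Proof.* We first show that, uniformly in $A_2,A_3$,

$$f-g\le\big(\gamma\eta-\delta+o_P(\delta+\eta)\big)\,\theta.\tag{20}$$

If $\alpha\le\frac12$, then $\delta\ge\frac12$, and (20) follows from (16), Lemma 3.5(a) and $\nu=o_P(1)$.

If $\alpha>\frac12$, we use Lemma 3.6 in two ranges of $\theta$. For $\theta<\eta^{1/6}$, inequality (17) gives $e\le O_P(\eta^{13/12})\,\theta$. For $\theta\ge\eta^{1/6}$, inequality (18) with $\kappa=\eta^{-2/3}$ gives
$$e\le\lambda\theta+O_P(\eta^{4/3})\le(\lambda+O_P(\eta^{7/6}))\,\theta.$$
In both ranges $e\le(\gamma\eta+o_P(\delta+\eta))\theta$. Now (16) and Lemma 3.5(b) give (20).

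Since $\gamma\le4$, inequality (20) implies that for some random $\varepsilon\ge0$ with $\varepsilon=o_P(1)$,

$$f-g\le\eta\big((1-\varepsilon)(\gamma-\Delta)+5\varepsilon\big)\,\theta.\tag{21}$$

By (14), $g=1+O(\nu)$ uniformly. Hence $\mu^2-1\le\eta(\max(\gamma-\Delta,0)+o_P(1))$.

For the reverse inequality we may assume $\Delta\le\gamma$, because $\mu\ge1$. Then $\delta\le4\eta$. Let $u$ be a product vector attaining $\lambda$. The diagonal entries of $P$ have average $\alpha$, so some coordinate vector $v$ satisfies $v^TPv\ge\alpha$. Coordinate vectors are product vectors, so we may take $M=\sqrt L\,uv^T$ in (15). Lemma 3.6 yields
$$\mu^2\ge\frac{(1+\lambda)(1-\delta)}{(1+\nu)^2}=1+\eta(\gamma-\Delta+o_P(1)).$$
Together with Theorem 3.1, the two bounds prove (19).

In case (i), the coefficient of $\theta$ in (21) is negative with probability tending to one. On this event $f\le g$, with equality only if $\theta=0$. Thus $\mu=1$, and at a maximizer $A_2$ and $A_3$ are multiples of the identity. So is $A_1$, because $A_1\Psi\propto\Psi MP$ and $\Psi$ has full row rank. The scaling in Theorem 3.1 and the positivity of $h^\star$ leave exactly the stated signs.

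In case (ii), (19) gives $J^\star>0$ with probability tending to one. At every maximizer, $f-g=(\mu^2-1)g=\eta(\gamma-\Delta+o_P(1))$. Comparison with (21) forces $\theta=1-o_P(1)$. The product in (ii) is $b_2b_3$, and its square is $1-\theta$.

For (iii), the case $\alpha\le\frac12$ is covered by (i). Otherwise (16), (17) and Lemmas 3.5 and 3.6 give
$$f-g\le\big(c\|\Omega\|_\otimes\sqrt\theta-\delta+o_P(\delta+\eta)\big)\,\theta.$$
With probability tending to one, this is negative for all sufficiently small $\theta>0$. The case $\theta=0$ was treated under (i). Components of $U_d$ outside the range of $\hat U_d$ strictly decrease $h$ near the MLSVD, as in Theorem 3.1. ∎

**Remark 3.9** (Nature of the transition). Parts (ii) and (iii) both apply when $\Delta$ stays between $0$ and $\gamma$ and away from both. The MLSVD therefore remains a local maximizer of $h$ as the threshold is crossed, and it is overtaken by a distant solution.

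**Corollary 3.10** (Explicit thresholds). *Let $E_0\approx1.794$ be the ground state energy of the pure spherical 4-spin model. For ranks $(R_1,n,n)$ the threshold in Theorem 3.8 is*
$$R_1=n^2-(2E_0+o(1))\,n^{3/2}.$$
*If $R_2/R_3\to\infty$, it is $R_1=R_2R_3-(2+o(1))R_2\sqrt{R_3}$.*

*Proof.* The second statement follows from (9). For the first, we use Corollary 2.7 of Bates and Sohn (2025) with $p=q=2$. In our normalization it states that, for $R_2=R_3=n$,
$$(2n)^{-1/2}\,\mathbb E\max_{u\text{ product}}u^T\Gamma u\to E_0$$
along odd $n$; see Auffinger et al. (2013) for $E_0$. The expected maximum is nondecreasing in $n$, so the limit holds along all $n$. Hence $\gamma(n,n)\to2E_0$. ∎

### 3.5 Kronecker Squares of Random Tensors

Inequality (5) also has a consequence that does not mention the primal problem. The Kronecker square $\mathcal X\boxtimes\mathcal X$ is the $R_1^2\times R_2^2\times R_3^2$ tensor with trilinear form $(A_1,A_2,A_3)\mapsto\langle\mathcal X,(A_1,A_2,A_3)\cdot\mathcal X\rangle$.

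**Corollary 3.11.** *Let $\mathcal X$ be uniform on the unit sphere of $\mathbb R^{R_1\times R_2\times R_3}$, where $R_1\ge R_2\ge R_3\to\infty$ and $R_1=o(R_2R_3)$. Then*
$$\|\mathcal X\boxtimes\mathcal X\|_\sigma=(1+o_P(1))(R_1R_2R_3)^{-1/2}.$$

*Proof.* The choice $A_d=I/\sqrt{R_d}$ gives the lower bound. Since $\Delta\to\infty$, inequality (5) holds for $\mathcal X=\mathcal G/\|\mathcal G\|$ with probability tending to one. It gives the upper bound $\prod_d\|X_{(d)}\|_{\rm op}$, and $\|X_{(d)}\|_{\rm op}=(1+o_P(1))R_d^{-1/2}$ by (G1). ∎

### 3.6 Positive Kernels

The exponential tensor kernel considered by Wesel and Batselier has positive entries. Such kernels behave very differently from Gaussian cores.

**Theorem 3.12.** *If all entries of $\mathcal K$ are positive, then every optimal solution has $\operatorname{rank}U_d=1$ for all $d$. In particular, the MLSVD is optimal only if $\mathcal K$ has rank one.*

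*Proof.* Put $\mathcal S'=(\Lambda_1^{-1/2},\Lambda_2^{-1/2},\Lambda_3^{-1/2})\cdot\mathcal S$ and $V_d=U_d\Lambda_d^{1/2}$, scaled so that $\|V_d\|=1$. Let $v_{d,i}$ be the rows of $V_d$ and $x_d$ the vector of their lengths. As in Zhu et al. (2010),
$$h=\sum_{i,j,k}\mathcal K_{ijk}\,\mathcal S'(v_{1,i},v_{2,j},v_{3,k})\le\|\mathcal S'\|_\sigma\,\mathcal K(x_1,x_2,x_3)\le\|\mathcal S'\|_\sigma\|\mathcal K\|_\sigma.$$
Rank-one matrices attain this bound, so both inequalities are equalities at every maximizer. The second equality makes $x_1$ proportional to $\mathcal K(\cdot,x_2,x_3)$, and hence entrywise positive. The same holds for $x_2$ and $x_3$. The first equality then says that every triple of normalized rows maximizes $\mathcal S'$. Thus all rows of $V_1$ are proportional to $\mathcal S'(\cdot,v_{2,1},v_{3,1})$, and likewise in the other modes. ∎

## 4 Related work

The primal problem, its KKT conditions and the identity $J=0$ at the MLSVD are due to Wesel and Batselier (2024), who extended Suykens (2016). We are not aware of an earlier comparison between its solutions. Theorem 3.1 is an application of the variational description of tensor singular vectors (Lim, 2005).

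The closest mathematical results come from quantum information theory, where the identity matrix corresponds to a maximally entangled state. Hayden and Winter (2008) used this test vector to disprove multiplicativity of output norms of channels. The lower bound in Corollary 3.11 is the same device, applied to multipartite states by Zhu et al. (2010). The multiplicativity for nonnegative tensors in Theorem 3.12 is also theirs, and we only add the equality case and the application. Montanaro (2013) bounded tensor powers of random channels by partial transposition, a method that gives the order of magnitude in Corollary 3.11 but not its constant. Fukuda and Nechita (2017) proved that maximally entangled inputs asymptotically minimize output entropy for random orthogonal channels, among inputs chosen independently of the channel. Theorem 3.8 concerns a different objective. It allows competitors that depend on the random tensor, identifies the maximizer exactly, and locates the point where optimality ends.

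The leading order of the spectral norm of a single cubical Gaussian tensor is known from Dartois and McKenna (2024) and Bates and Sohn (2025). The ground state used in Corollary 3.10 combines the lower bound of Bates and Sohn with an upper bound of McKenna (2024).

Several techniques in our proofs are borrowed. The moment comparison in Lemma 3.4 follows Haagerup and Thorbjørnsen (1999). The dyadic splitting there is a matrix version of the entropy–concentration tradeoff used by Nguyen et al. (2010). The exchange argument in Lemma 3.6 is Lindeberg's method with a smoothed maximum, as in Chatterjee (2005).

## 5 Conclusions and Further Research

For Gaussian cores, the primal problem singles out the MLSVD except when the largest multilinear rank is close to the product of the others. The threshold results from two competing effects. A competitor loses a fraction $\delta$ of its squared norm by leaving the row space of the largest unfolding, and it gains at most about $\gamma\eta$ by concentrating on a favorable product vector.

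This bears on training methods that drive the primal objective to zero, as Chen et al. (2023) do for matrices. For tensors, zero is the best primal-dual value precisely when (5) holds. This is the typical situation for a Gaussian core, and it never occurs for a positive kernel of rank above one.

Our results compare the KKT points of Definition 2.3 only. They do not cover KKT points with $W_d\ne\Phi_d^TU_d$, and they do not show that a given algorithm finds the optimum. It also remains open how wide the critical window is, where the MLSVD stops being a local maximizer of $h$, and whether the threshold persists for non-Gaussian cores.

## A The Threshold for Tensors of Order D

Fix $D\ge3$, and let constants depend on $D$. In the order-$D$ problem of Wesel and Batselier, the last two terms of (1) have coefficients $-(D-1)$ and $(D-2)/2$, and all products run over $D$ modes. Consider a Gaussian core with $R_1\ge\dots\ge R_D$ and $R_1\le L:=R_2\cdots R_D$. Product vectors and Kronecker matrices now have one factor for each of the modes $2,\dots,D$. Define $\alpha$, $\delta$ and $\gamma$ as before, and put
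$$\eta=\sqrt{R_2/L},\qquad\Delta=\frac\delta\eta=\frac{L-R_1}{\sqrt{R_2L}}.$$

**Theorem A.1.** *With these definitions, all conclusions of Theorem 3.8 hold for order $D$ as $R_3\to\infty$.*

*Proof.* We go through the steps of Section 3 that depend on the order.

*Optimal value.* At a primal-dual solution, $J=\frac{D-2}2(\|\mathcal K\|^2-t)$ and $h=t^{1-D/2}$. Conversely, a maximizer of $h$ scaled to $t=(h^\star)^{-2/(D-2)}$ solves (2). With $\mu=\|\mathcal K\|^{D-2}h^\star$ we obtain
$$\frac{2J^\star}{\|\mathcal K\|^2}=(D-2)(1-\mu^{-2/(D-2)})=\mu^2-1+O((\mu^2-1)^2).$$
Formula (15) holds with the product over $d\ge2$.

*Notation and Lemma 3.5.* Now $\theta=1-\prod_{d\ge2}b_d^2$. In place of (8) we have $M^\circ=\sum_{\mathcal I}M_{\mathcal I}$, summed over the nonempty sets $\mathcal I\subseteq\{2,\dots,D\}$. The Kronecker matrix $M_{\mathcal I}$ has the factor $A_d^\circ$ for $d\in\mathcal I$ and the factor $b_dI$ otherwise. These matrices are orthogonal, and $|M_{\mathcal I}|\le\theta^{\#\mathcal I/2}$. The factor 3 in the proof of Lemma 3.5 becomes $2^{D-1}-1$. Inequalities (6) and (7) are unchanged. The upper bound in (9) becomes $\gamma\le2\sum_{d\ge2}\sqrt{R_d/R_2}\le2(D-1)$.

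*Lemma 3.4.* The pair $C,C'$ is replaced by the $2D-4$ factors of $M$ and $M'$ in modes $3,\dots,D$. Diagonalizing all of them gives the same representation $\sum_kw_kT_k\otimes\Gamma_k$. In the Lipschitz bound, any one factor can be measured in operator norm and the others in Frobenius norm. We choose the factor with the largest rank parameter $\bar r$. The nets have at most $5^{(4D-8)R_3\bar r}$ points, so each dyadic piece again has mean at most $c\sqrt{R_2}$. There are at most $c\log^{2D-4}(2R_3)$ pieces. The total is still $o(\sqrt L)$, which is all that Lemma 3.5 uses.

*Lemma 3.6.* By (G1), $\mathbb E\max_{\mathfrak M}|\langle\Gamma,M\rangle|\le\sum_{d\ge2}R_d\le cR_2$. The net of product vectors has at most $(3/\eta)^{(D-1)R_2}$ points. The remaining estimates change only by constants.

*Lemma 3.7.* The linear term of $f$ is
$$2\sum_{d\ge2}b_da_d\prod_{d'\ge2,\,d'\ne d}b_{d'}^2+O(\nu\theta)=2\sum_{d\ge2}b_da_d+O(\nu\theta),$$
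which again cancels that of $g$. In (17), pairs of singletons contribute $O(\nu\theta)$, and all other pairs of sets contribute $O(\|\Omega\|_\otimes\theta^{3/2})$. In (18), the product of all the $X_d''$ contributes at most $\nu\kappa^{(D-1)/2}$, which replaces $\nu\kappa$. The other terms contribute at most $\lambda(1-\prod_dt_d)\le\lambda(\theta+c\kappa^{-1/2})$.

*Conclusion.* For $\alpha>\frac12$, take $\kappa=\eta^{-2/D}$, so that the error in (18) is $O_P(\eta^{1+1/D})$. Splitting the two ranges at $\theta=\eta^{1/(2D)}$ gives (20). The rest of the proof of Theorem 3.8 applies with $2(D-1)$ in place of the bound $4$ on $\gamma$, and with $2D-1$ in place of the constant $5$ in (21). ∎
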